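\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\esp}{\mathbb E}
\newcommand{\pr}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cU}{\mathcal U}
\newcommand{\ind}[1]{\mathbf 1_{#1}}
\newcommand{\RV}{\mathrm{RV}(\nu)}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\vc}{\mathrm{vc}}
\newcommand{\var}{\operatorname{var}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Multivariate Tail Estimation: Necessary and sufficient conditions on the index class of the tail empirical process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We characterize the classes of functions over which the tail empirical process converges weakly for every regularly varying law with a given exponent measure. The same classes work for $\beta$-mixing time series under the usual anticlustering condition, and no entropy assumption is needed. For classes of sets the criterion involves the growth of a local Vapnik--Chervonenkis dimension. As an application, the quasi-spectral estimator obeys a central limit theorem uniformly over all convex upper sets, for every law, exactly in dimensions at most four. The empirical estimator fails to do so already in dimension two.
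\end{abstract}

\section{Introduction}
Let $Z$ be a nonnegative regularly varying random vector with tail index $\alpha$ and exponent measure $\nu$. Denote its first coordinate by $X$, and let $\bar F(u)=\pr(X>u)$. Many characteristics of $Z$ given an extreme event have the form
\begin{align}\label{eq:target}
\mu_u(f)=\frac{\esp[f(Z/u)]}{\bar F(u)}\;,
\end{align}
where $u$ is large and $f$ vanishes near the origin. The conditional tail distribution and the conditional tail expectation are two examples. Given observations $Z_1,\dots,Z_n$, nonparametric inference on (\ref{eq:target}) rests on the tail empirical process
\begin{align}\label{eq:tep}
\G_n(f)=\frac1{\sqrt{n\bar F(u_n)}}\sum_{j=1}^n\left\{f(Z_j/u_n)-\esp[f(Z_j/u_n)]\right\}\;,\qquad f\in\cF\;.
\end{align}

Kulik and Tong \cite[Theorem 4]{KT} study (\ref{eq:tep}) for i.i.d.\ data and the one-parameter class $\cF=\{\psi\ind{sC}:s\ge s_0\}$. Here $\psi$ is one homogeneous function with a moment of order $2+\delta$, and $C$ is one set whose dilations are nested. They leave classes of sets and time series for future research.

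Several sufficient conditions for larger classes or dependent data are known. Einmahl \cite{E} treats local empirical processes indexed by sets. Drees and Rootz\'en \cite[Theorems 2.8 and 2.10]{DR} treat $\beta$-mixing arrays under bracketing or random entropy conditions on functionals of blocks. Kulik, Soulier and Wintenberger \cite[Theorem 2.4]{KSW} obtain convergence over linearly ordered classes for functions of geometrically ergodic Markov chains. A systematic account is given in \cite{KS}, and estimators of the spectral tail process are studied in \cite{DSW,DK}. These results do not say which classes $\cF$ can be used and which cannot.

We answer this question. For a fixed $\nu$, Theorem \ref{theo:main} shows that (\ref{eq:tep}) converges for every i.i.d.\ sequence with exponent measure $\nu$ \emph{if and only if} two conditions hold. The Gaussian width of $\cF$ at distance $t$ from the origin must be $O(t^p)$ for some $p<\alpha/2$, and rounding the argument to a fine grid must produce errors of small Gaussian width. Both conditions involve only $\cF$ and $\nu$. They also give convergence for time series under dependence assumptions of the kind used in \cite{KSW}, so serial dependence does not reduce the family of usable classes. To our knowledge no such characterization was available, even for independent data and classes of sets.

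For functions $\psi\ind C$, $C\in\cC$, with $\psi$ positive, continuous and homogeneous of degree $\gamma$, the criterion is combinatorial. The Vapnik--Chervonenkis (VC) dimension of $\cC$ at distance $t$ must be $O(t^\kappa)$ for some $\kappa<\alpha-2\gamma$, and the boundaries of the sets must be uniformly negligible for $\nu$.

The characterization also sharpens the comparison of estimators made in \cite{KT}. There, the quasi-spectral estimator of the conditional tail distribution is preferred to the empirical one because of its smaller variance. We show that it satisfies a uniform central limit theorem over families of events for which the empirical estimator can lose even the usual rate, and we find the exact dimensions in which this happens. We also correct the moment condition of \cite[Theorem 4]{KT}, which is not sufficient as stated.

Our approach is modelled on the characterization of uniform Donsker classes through Gaussian processes on finite sets by Gin\'e and Zinn \cite{GZ}; see also \cite{Z,SW}. For ordinary empirical processes, necessity of the VC property goes back to Durst and Dudley \cite{DD}. The oscillation condition in Lemma \ref{lem:check} is a version of that of Billingsley and Tops\o e \cite{BT}, and decompositions of the sample space such as our shells are used in \cite{V}. The main steps specific to our setting are a comparison inequality for clusters of extremes and two constructions of unfavourable regularly varying laws.

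Section \ref{sec:prel} introduces the conditions. Section \ref{sec:weak} states the results for deterministic and random levels. Sections \ref{sec:ctd} and \ref{sec:cte} apply them to the conditional tail distribution and the conditional tail expectation. The proofs are in Section \ref{sec:tech}, and Section \ref{sec:comments} discusses the scope of the results.

\section{Preliminaries}\label{sec:prel}
We work in $[0,\infty)^d$ with its relative topology and the norm $\|x\|=\max_l x_l$. We write $Q(f)=\int f\,dQ$, and $|Q|$ for the total mass of $Q$. Weak convergence $\Rightarrow$ in $\ell^\infty(\cF)$, whose norm is $\|\cdot\|_\cF$, is understood as in \cite{VW}. The letter $c$ denotes positive constants that may change from line to line.

\subsection{Multivariate regular variation}
Fix $\alpha>0$ and a measure $\nu$ on $[0,\infty)^d\setminus\{0\}$ that is finite on sets bounded away from the origin, with $\nu(tA)=t^{-\alpha}\nu(A)$ and $\nu(x_1>1)=1$.

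\begin{definition}
The law of $Z$ belongs to $\RV$ if $\mu_u(A)\to\nu(A)$ as $u\to\infty$ for every Borel set $A$ that is bounded away from the origin and has $\nu(\partial A)=0$.
\end{definition}

Fix $a>0$. For integers $i\ge0$ and $r\ge1$ set
\[
E=\{\|x\|\ge a\}\;,\qquad S_i=\{2^ia\le\|x\|<2^{i+1}a\}\;,\qquad E_r=S_0\cup\dots\cup S_{r-1}\;.
\]
For $m\geq0$ let $\pi_m(x)=a2^{-m}\lfloor 2^mx/a\rfloor$, with the integer part taken coordinatewise. Let $\cA_m$ be the partition of $E$ into the half-open cubes on which $\pi_m$ is constant. Each shell $S_i$ is a finite union of such cubes. Homogeneity gives $\nu(x_l=t)=0$ for $t>0$, so the cubes have $\nu$-null boundaries.

A class $\cF=\{f_t:t\in T\}$ is \emph{admissible} if $T$ is a Borel subset of a Polish space and $(t,x)\mapsto f_t(x)$ is a finite nonnegative Borel function that vanishes for $x\notin E$. The suprema below are then universally measurable, so that Fubini's theorem applies to them; see \cite[Section 5.3]{D}.

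\subsection{Gaussian width and conditions on the class}
Throughout, $Q$ denotes a finite measure with finite support in $E$. For $Q=\sum_iq_i\delta_{x_i}$, a class of functions $\cH$ and independent standard normal variables $g_i$, let
\[
w(Q;\cH)=\esp\sup_{h\in\cH}\Big|\sum_i\sqrt{q_i}\,g_ih(x_i)\Big|\;.
\]
Define
\begin{align*}
\Gamma(A)&=\sup\{w(Q;\cF):Q(A)=|Q|=1\}\;,\\
\Delta_m(r)&=\sup_Q w(Q;\{f-f\circ\pi_m:f\in\cF\})\;.
\end{align*}
The last supremum is over all $Q$ supported in $E_r$ such that $Q(A)\le\nu(A)$ for every $A\in\cA_m$. Our growth and rounding conditions are the following.
\begin{itemize}
\item[(G)] There exist $K<\infty$ and $p<\alpha/2$ such that $\Gamma(S_i)\le K2^{ip}$ for all $i\ge0$.
\item[(R)] For every $r$, $\lim_{m\to\infty}\Delta_m(r)=0$.
\end{itemize}
They can often be checked with covering numbers $N$. Put $\osc_Af=\sup_Af-\inf_Af$ and
\begin{align*}
\omega_m(r)&=\sup_{f\in\cF}\sum_{A\in\cA_m,\,A\subset E_r}\nu(A)(\osc_Af)^2\;,\\
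J(r)&=\int_0^\infty\sup_{Q(E_r)=|Q|=1}\sqrt{\log N(\epsilon,\cF\cup\{0\},L^2(Q))}\,d\epsilon\;.
\end{align*}

\begin{lemma}\label{lem:check}
We have $\Gamma(E_r)\le cJ(r)$ and $\omega_m(r)\le2\pi\Delta_m(r)^2$. If $J(r)<\infty$, then $\Delta_m(r)\to0$ if and only if $\omega_m(r)\to0$.
\end{lemma}

\subsection{Serial dependence}
Let $(Z_j)$ be strictly stationary, with marginal law in $\RV$ and $\beta$-mixing coefficients $\beta(\cdot)$. Levels $u_n$ always satisfy $u_n\to\infty$ and $k:=n\bar F(u_n)\to\infty$. A \emph{weight} is a finite, $\nu$-a.e.\ continuous Borel function $\phi$ with $\phi\ge1$ on $E$ and $\phi=0$ elsewhere. The main example is $\phi_q(x)=(\|x\|/a)^q\ind E(x)$, $q\ge0$.

\begin{definition}
Condition $\mathrm D(\phi)$ consists of three requirements.
\begin{itemize}
\item[(D1)] For each $j\ge1$, $\pr((Z_0,Z_j)/u\in\cdot)/\bar F(u)$ converges, in the sense of Definition 1, to a measure $\nu_j$.
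\item[(D2)] There are positive integers $\ell_n=o(b_n)$ such that $b_n\bar F(u_n)\to0$ and $n\beta(\ell_n)/b_n\to0$.
\item[(D3)] We have $\epsilon_L:=\limsup_n\epsilon_{n,L}\to0$ as $L\to\infty$, where
\[
\epsilon_{n,L}=\frac1{\bar F(u_n)}\sum_{L<j\le b_n}\esp[\phi(Z_0/u_n)\phi(Z_j/u_n)]\;.
\]
\end{itemize}
\end{definition}

Here (D2) is the basic mixing assumption of \cite{DR}. Condition (D3) is the anticlustering condition (2.12) of \cite{KSW}, where it is verified for power weights under a geometric drift condition.

An i.i.d.\ sequence satisfies $\mathrm D(\phi)$ for all levels as soon as $\mu_{u_n}(\phi)=O(1)$. Indeed, (D1) holds with $\nu_j(E\times E)=0$. We may take $\ell_n=1$ and let $b_n\to\infty$ slowly, and then $\epsilon_{n,L}\le b_n\bar F(u_n)\mu_{u_n}(\phi)^2\to0$.

\section{Weak convergence of tail empirical process}\label{sec:weak}
The statement $\G_n\Rightarrow\G$ will mean that $\G_n$ is well defined for large $n$ and converges weakly in $\ell^\infty(\cF)$ to a tight centered Gaussian process with covariance
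\begin{align}\label{eq:cov}
\sigma(f,g)=\nu(fg)+\sum_{j\ge1}\int\{f(x)g(y)+g(x)f(y)\}\,\nu_j(dx,dy)\;.
\end{align}
For i.i.d.\ data $\sigma(f,g)=\nu(fg)$. Our main result is the following.

\begin{theorem}\label{theo:main}
Let $\cF$ be admissible. Fix any sequence $k_n\to\infty$ with $k_n/n\to0$. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $\G_n\Rightarrow\G$ for every i.i.d.\ sequence with law in $\RV$ and all levels with $n\bar F(u_n)\sim k_n$.
\item[(ii)] Conditions {\rm(G)} and {\rm(R)} hold.
\item[(iii)] There is $q\in[0,\alpha/2)$ such that $\G_n\Rightarrow\G$ for every stationary sequence with marginal law in $\RV$ and all levels for which $\mathrm D(\phi_q)$ holds.
\end{enumerate}
Under (ii), any $q\ge0$ with $p<q<\alpha/2$ can be used in (iii), and $q=0$ can be used if $\Gamma(E)<\infty$. If {\rm(G)} fails, then for some law and levels as in (i), $\|\G_n\|_\cF$ is not bounded in probability, whatever deterministic centering is used.
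\end{theorem}

Sufficiency follows from a more flexible result, in which the weight can be adapted to the law of the data.

\begin{theorem}\label{theo:suff}
Let $\cF$ be admissible and let $\phi$ be a weight. Assume that
\begin{enumerate}
\item[(a)] for some $K<\infty$, $w(Q;\cF)\le KQ(\phi^2)^{1/2}$ for all $Q$;
\item[(b)] the class $\{f\ind{\{\phi<M\}}:f\in\cF\}$ satisfies {\rm(R)} for arbitrarily large $M$;
\item[(c)] $\mu_{u_n}(\phi^2)\to\nu(\phi^2)<\infty$ and $\mathrm D(\phi)$ holds.
\end{enumerate}
Then $\G_n\Rightarrow\G$. Moreover, $\|\mu_{u_n}-\nu\|_\cF\to0$ and $\cF$ is totally bounded in $L^2(\nu)$.
\end{theorem}

For a class $\cC$ of subsets of $E$, let $\vc_i$ be the supremum of the cardinalities of finite subsets of $S_i$ shattered by $\cC\cup\{\emptyset\}$. Let $\partial_mC$ be the union of the cubes of $\cA_m$ that meet both $C$ and its complement.

\begin{corollary}\label{cor:sets}
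Let $\psi$ be continuous, strictly positive and homogeneous of degree $\gamma$ on $[0,\infty)^d\setminus\{0\}$, and let $\cF=\{\psi\ind C:C\in\cC\}$ be admissible. The statements of Theorem \ref{theo:main} hold if and only if
\begin{enumerate}
\item for some $K<\infty$ and $\kappa<\alpha-2\gamma$, $\vc_i\le K2^{i\kappa}$ for all $i$;
\item for every $r$, $\sup_{C\in\cC}\nu(E_r\cap\partial_mC)\to0$ as $m\to\infty$.
\end{enumerate}
\end{corollary}

Thus the VC property is necessary on bounded regions, but not globally. For instance, let $a=1$ and let $\cC$ consist of all unions of unit cubes from $\cA_0$. Then $\partial_mC=\emptyset$ and $\vc_i=(2^d-1)2^{id}$. Convergence for all laws therefore holds exactly when $\alpha>d+2\gamma$.

\begin{remark}
Conditions (G) and (R) do not require a finite entropy integral. For a Hilbert space valued map $\Psi$,
\[
w(Q;\{\langle h,\Psi\rangle:\|h\|\le1\})\le Q(\|\Psi\|^2)^{1/2}\;.
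\]
Let $\Phi:E\to\ell^2$ be continuous with $\|\Phi\|\le c$. Taking $\Psi=\Phi$ and $\Psi=\Phi-\Phi\circ\pi_m$ shows that $\{(c+\langle h,\Phi\rangle)\ind E:\|h\|\le1\}$ satisfies (G) and (R). Now choose $\Phi_j(x)=a_j\cos(2\pi j(a/\|x\|)^\alpha)$ with $a_j=j^{-1/2}/\log(j+1)$. In $L^2(\nu)$ the class is an ellipsoid with semi-axes proportional to $a_j$. A volume comparison gives $\log N(\epsilon)\ge c\,\epsilon^{-2}/\log^2(1/\epsilon)$ for small $\epsilon$, so its entropy integral diverges.
\end{remark}

For the class studied in \cite{KT} we obtain the following statement.

\begin{corollary}\label{cor:KT}
Let the $Z_j$ be i.i.d.\ with law in $\RV$, and let $s_0\in(0,1]$. Let $\psi\ge0$ be Borel and homogeneous of degree $\gamma$. Let $C$ be a Borel set, bounded away from the origin, with $tC\subset C$ for $t\ge1$. Assume that $\psi\ind C$ is $\nu$-a.e.\ continuous and
\begin{align}\label{eq:second}
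\lim_{u\to\infty}\mu_u(\psi^2\ind C)=\nu(\psi^2\ind C)<\infty\;.
\end{align}
Then, for all levels, the conclusions of Theorem \ref{theo:suff} and of Theorem \ref{theo:random} below hold for $\cF=\{\psi\ind{sC},\ \ind{\{x_1>s\}}:s\ge s_0\}$.
\end{corollary}

No moment of order $2+\delta$ is needed. However, (\ref{eq:second}) cannot be replaced by the assumption $\nu(\psi^{2+\delta}\ind C)<\infty$ made in \cite{KT}; see Section \ref{sec:cte}.

\subsection{Tail empirical process with random levels}
Let $\hat u_n$ be any random level such that $\hat u_n/u_n\to1$ in probability. Let $X_j$ be the first coordinate of $Z_j$, and define
\[
\hat T_n(f)=\frac{\sum_{j=1}^nf(Z_j/\hat u_n)}{\sum_{j=1}^n\ind{\{X_j>\hat u_n\}}}\;.
\]
Write $f_s(x)=f(x/s)$ and $f^*=\ind{\{x_1>1\}}$.

\begin{theorem}\label{theo:random}
Assume that $f^*\in\cF$ and that $\{f_s:f\in\cF,\ 1/2\le s\le2\}$ satisfies the assumptions of Theorem \ref{theo:suff}. Then, in $\ell^\infty(\cF)$,
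\[
\sqrt k\left\{\hat T_n(f)-\mu_{\hat u_n}(f)\right\}\Rightarrow\G(f)-\nu(f)\G(f^*)\;.
\]
In particular, one may take for $\hat u_n$ the order statistic $X_{n:n-k'}$, where $k'\sim k$.
\end{theorem}

The limit has the form found in \cite[Theorem 6]{KT} and \cite[Corollary 2.6]{KSW}. Because we center at the value of (\ref{eq:target}) at the level actually used, we need no continuity, differentiability or second order assumption on $\bar F$. The centering can be replaced with $\nu(f)$ if $\sqrt k\sup_{1/2\le s\le2}\|\mu_{su_n}-\nu\|_\cF\to0$.

\section{Conditional tail distribution}\label{sec:ctd}
Let $d\ge2$, $a=1/2$, $y>0$ and $O=(1,\infty)\times(y,\infty)^{d-1}$. Call $U$ an upper set if $x\in U$ and $x'\ge x$ coordinatewise imply $x'\in U$. Let $\cU$ be the family of all open upper sets contained in $O$, and let $\cU_c$ be the subfamily of convex ones. We wish to estimate $\pr(Z\in uU\mid X>u)$ simultaneously for all $U$ in one of these families.

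Put $\rho_U(x)=\sup\{t>0:x\in tU\}$, with $\sup\emptyset=0$. Then $U=\{\rho_U>1\}$. The function $\rho_U$ is nondecreasing, homogeneous of degree one, and
\[
0\le\rho_U(x)\le\rho_O(x)=\min(x_1,x_2/y,\dots,x_d/y)\;.
\]
Any function with these three properties is Lipschitz in each coordinate with constant $\max(1,1/y)$, since adding $t$ to $x_l>0$ multiplies it by at most $1+t/x_l$. Hence every such function equals $\rho_U$ for some $U\in\cU$. The set $U$ is convex if and only if $\rho_U$ is concave. Both families of functions $\rho_U$ are compact under locally uniform convergence, so the classes below are admissible.

We use the quasi-spectral decomposition \cite[Proposition 1]{KT}, which originates in \cite{BS}. The restriction of $\nu$ to $\{x_1>1\}$ is the law of $V\Theta$, where $V$ is Pareto with index $\alpha$ and is independent of $\Theta=(1,\Theta_2,\dots,\Theta_d)$. Since $\nu(\rho_U=1)=0$,
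\[
\lim_{u\to\infty}\pr(Z\in uU\mid X>u)=\nu(U)=\esp[\rho_U(\Theta)^\alpha]\;.
\]
This gives two estimators: the empirical one, $\hat T_n(\ind U)$, and the quasi-spectral one, $\hat T_n(f_{U,1})$, where
\[
f_{U,s}(x)=\rho_U(x/x_1)^\alpha\ind{\{x_1>s\}}\;,\qquad 1/2\le s\le2\;.
\]
For $d=2$ and the single set $U=O$, these are the estimators compared in \cite{KT}.

\begin{theorem}\label{theo:qs}
Let $d\ge2$ and $\alpha>0$.
\begin{enumerate}
\item The class $\{\ind U:U\in\cU_c\}$ violates {\rm(G)}. Hence, for every $\nu$, there are an i.i.d.\ sequence with law in $\RV$ and levels for which $\sup_{U\in\cU_c}|\G_n(\ind U)|$ is not bounded in probability.
\item The class $\{f_{U,s}:U\in\cU,\ 1/2\le s\le2\}$ satisfies {\rm(G)} and {\rm(R)} for every $\nu$ if and only if $d=2$.
\item The class $\{f_{U,s}:U\in\cU_c,\ 1/2\le s\le2\}$ satisfies {\rm(G)} and {\rm(R)} for every $\nu$ if and only if $d\le4$.
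\end{enumerate}
\end{theorem}

In the positive cases, adding the functions $f^*_s$ to the class preserves (G) and (R), and Theorem \ref{theo:random} applies. For i.i.d.\ data, $\sqrt k\{\hat T_n(f_{U,1})-\mu_{\hat u_n}(f_{U,1})\}$ then converges, uniformly in $U$, to a Gaussian process with covariance $\operatorname{cov}(\rho_U(\Theta)^\alpha,\rho_{U'}(\Theta)^\alpha)$. Regular variation is the only assumption on the law.

\subsection{Unknown $\alpha$}
For $0\le t\le1$ we have $|t^{\hat\alpha}-t^\alpha|\le|\hat\alpha-\alpha|/\min(\alpha,\hat\alpha)$. Suppose, as in \cite{KT}, that $\alpha$ is estimated at a faster rate, so that $\sqrt k(\hat\alpha-\alpha)\to0$ in probability. Then the effect of using $\hat\alpha$ in the estimator is negligible, uniformly in $U$.

\section{Conditional tail expectation}\label{sec:cte}
Let $Z=(X,Y)$ and $\alpha>1$. The two estimators of the conditional tail expectation in \cite{KT} correspond to the functions
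\[
x_2\ind{\{x_1>1\}}\qquad\text{and}\qquad\frac\alpha{\alpha-1}\frac{x_2}{x_1}\ind{\{x_1>1\}}\;.
\]
Each satisfies (R) by Lemma \ref{lem:check}. For a single function $f$ we have $\Gamma(S_i)=\sqrt{2/\pi}\sup_{S_i}f$, which is of order $2^i$ in both cases. By Theorem \ref{theo:main}, for either function the central limit theorem holds throughout $\RV$ if and only if $\alpha>2$. This is so for every $\nu$. When $\alpha\le2$, no assumption on the exponent measure alone can suffice.

Here is an explicit example with equal marginals, as assumed in \cite{KT}. Take $1<\alpha<\alpha'<2$ and $0<\eta<1-\alpha'/2$. Let $W$ and $W'$ be Pareto with indices $\alpha$ and $\alpha'$. Let $(X,Y)$ equal
\[
(W,W)\;,\qquad((W')^\eta,W')\qquad\text{or}\qquad(W',(W')^\eta)\;,
\]
each with probability $1/3$. The exponent measure is concentrated on the diagonal. Thus $\psi=x_2/x_1$ and $C=\{x_1>1\}$ satisfy $\nu(\psi^{2+\delta}\ind C)=1$.

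Choose $b<1/\alpha'$ with $b(1-\eta)>1/2$, and set $u_n=n^{b\eta}$, so that $k\to\infty$. With probability tending to one, the sample contains a point of the second type with $W'>n^b$. It contributes at least $n^{b(1-\eta)}/\sqrt n\to\infty$ to the sum $k^{-1/2}\sum_j(Y_j/X_j)\ind{\{X_j>u_n\}}$. For an infinitesimal array of independent variables, a normal limit forces the largest summand to tend to zero in probability. Hence $\G_n(\psi\ind C)$ has no normal limit, and \cite[Theorem 4]{KT} needs a further assumption such as (\ref{eq:second}).

\section{Technical Details}\label{sec:tech}
\subsection{Gaussian widths and proof of Lemma \ref{lem:check}}
The process defining $w(Q;\cH)$ has covariance $Q(hh')$. By Jensen's inequality, adding an independent centered process cannot decrease its expected norm. This gives the following facts.
\begin{itemize}
\item[(W1)] The map $Q\mapsto w(Q;\cH)$ is nondecreasing and subadditive, and $w(tQ;\cH)=\sqrt t\,w(Q;\cH)$.
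\item[(W2)] For a function $\chi$, $w(Q;\chi\cH)=w(\chi^2Q;\cH)$. Also, $w(Q;\cH\circ\pi_m)=w(Q\circ\pi_m^{-1};\cH)$.
\item[(W3)] For $h\in\cH$, $Q(h^2)\le(\pi/2)\,w(Q;\cH)^2$.
\item[(W4)] Let $(\xi_x)$ be a centered Gaussian vector indexed by the support of $Q$. If $\var(\sum_x\xi_xh(x))\le Q(h^2)$ for all functions $h$, then $\esp\sup_{h\in\cH}|\sum_x\xi_xh(x)|\le w(Q;\cH)$.
\end{itemize}
For (W4), note that the difference of the two covariance matrices is itself a covariance matrix.

\begin{proof}[Proof of Lemma \ref{lem:check}]
The first inequality is Dudley's entropy bound \cite[Corollary 2.2.8]{VW}. For the second, apply (W3) to $Q=\sum_{A\subset E_r}\nu(A)\delta_{x_A}$ with arbitrary $x_A\in A$, and use $\osc_Af\le2\sup_A|f-f\circ\pi_m|$.

Now let $J(r)<\infty$, and let $Q$ be as in the definition of $\Delta_m(r)$. By (W1) we may assume $|Q|=\nu(E_r)$. The class $\{f-f\circ\pi_m\}$ has $L^2(Q)$ radius at most $\omega_m(r)^{1/2}$. Its $2\epsilon$-covering number is at most the product of the $\epsilon$-covering numbers of $\cF$ under $Q$ and $Q\circ\pi_m^{-1}$. By Dudley's bound, $\Delta_m(r)$ is at most a constant times the part of the integral $J(r)$ over $(0,c\,\omega_m(r)^{1/2})$. This tends to zero with $\omega_m(r)$.
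\end{proof}

\subsection{Proof of Theorem \ref{theo:suff}}
Write $z_j=Z_j/u_n$, $p_n=\bar F(u_n)$ and $\mu_n=\mu_{u_n}$. Assumption (a) with $Q=\delta_x$ gives $f\le2K\phi$ for all $f\in\cF$.

We use the standard coupling property of absolute regularity \cite{Eb}. If $N$ blocks of observations are separated by gaps of length at least $\ell$, then their joint law is within $N\beta(\ell)$, in total variation, of the product of their laws.

\paragraph{Step 1: moment bounds.}
Both marginals of $\nu_j$ agree with $\nu$ on $E$. Hence $\phi(x)\phi(y)$ is $\nu_j$-a.e.\ continuous, and the portmanteau theorem gives $\sum_{j>L}\nu_j(\phi\otimes\phi)\le\epsilon_L$. The terms with $j\le L$ are bounded by the Cauchy--Schwarz inequality. So (\ref{eq:cov}) converges absolutely for functions dominated by a multiple of $\phi$, and
\begin{align}\label{eq:sigma}
|\sigma(h,h')|\le(2L+1)\{\nu(h^2)\nu(h'^2)\}^{1/2}+2\epsilon_L\qquad\text{if }|h|,|h'|\le\phi\;.
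\end{align}

For an interval $B$ of at most $b_n$ integers, set $\Sigma_B(h)=\sum_{j\in B}h(z_j)$ and $N_B=\Sigma_B(\ind E)$. Splitting the lags at $L$ in the same way gives
\begin{align}\label{eq:block}
\esp[\Sigma_B(h)^2]\le|B|p_n\{(2L+1)\mu_n(h^2)+2\epsilon_{n,L}\}\qquad\text{if }|h|\le\phi\;.
\end{align}
If $N_B>4L+2$, then for each $i\in B$ there are at least $N_B/2$ indices $j\in B$ with $z_j\in E$ and $|i-j|>L$. Summing over the $i$ with $z_i\in E$ yields
\begin{align}\label{eq:ui}
\esp[N_B^2\ind{\{N_B>4L+2\}}]\le4|B|p_n\epsilon_{n,L}\;.
\end{align}

\paragraph{Step 2: step functions.}
Let $h$ be a finite linear combination of indicators of cubes in $\cA_m$. We claim that $\G_n(h)$ is asymptotically $N(0,\sigma(h,h))$.

Divide $\{1,\dots,n\}$ into blocks of length $b_n$ and one shorter final block. Note that $b_n/n=b_np_n/k\to0$. Divide each full block into a long part of length $b_n-\ell_n$ and a short part of length $\ell_n$. By (D2), the short parts may be replaced with independent copies. By (\ref{eq:block}), their contribution to $\G_n(h)$ then has variance $O(\ell_n/b_n)$. The final block contributes variance $O(b_n/n)$.

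The long parts may likewise be replaced with independent copies. For a long part $B$ we have $\esp\Sigma_B(h)=O(b_np_n)=o(1)$, and (D1) and (D3) give
\[
\frac{\var\Sigma_B(h)}{|B|p_n}=\mu_n(h^2)+2\sum_{j=1}^{|B|-1}\Big(1-\frac j{|B|}\Big)\frac{\esp[h(z_0)h(z_j)]}{p_n}+o(1)\to\sigma(h,h)\;.
\]
Since $|\Sigma_B(h)|\le cN_B$ and $k\to\infty$, Lindeberg's condition follows from (\ref{eq:ui}) and (D3). This proves the claim. By linearity, the convergence holds jointly for finitely many such $h$.

\paragraph{Step 3: a comparison inequality.}
Return to the blocks of length $b_n$, including the final one, and split $\G_n$ into the contributions of odd and even blocks. To bound a supremum in probability, it suffices by (D2) to treat each contribution with its blocks replaced by independent copies. Denote either of the resulting processes by $\G_n^\circ$. Below, $B$ runs over its blocks.

Let $\chi\ge0$ vanish outside $E$, and suppose that all functions in $\cH$ vanish on $\{\chi=0\}$. Define the random measure
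\[
Q_n^\chi=\frac1k\sum_B\Sigma_B(\chi)\sum_{j\in B:\,\chi(z_j)>0}\frac{\delta_{z_j}}{\chi(z_j)}\;.
\]
The Cauchy--Schwarz inequality within each block gives $k^{-1}\sum_B\Sigma_B(h)^2\le Q_n^\chi(h^2)$ for every function $h$ vanishing on $\{\chi=0\}$. Symmetrize with independent standard normal variables $g_B$, and apply (W4) conditionally on the data. We obtain
\begin{align}\label{eq:compare}
\esp\|\G_n^\circ\|_\cH\le\sqrt{2\pi}\;\esp\sup_{h\in\cH}\Big|\frac1{\sqrt k}\sum_Bg_B\Sigma_B(h)\Big|\le\sqrt{2\pi}\;\esp\,w(Q_n^\chi;\cH)\;.
\end{align}

\paragraph{Step 4: truncation.}
Let $D=E_r\cap\{\phi<M\}$ with $M$ as in (b), and let $\chi=\phi\ind{E\setminus D}$. The function $\phi^2\ind D$ is $\nu$-a.e.\ lower semicontinuous, so $\liminf_n\mu_n(\phi^2\ind D)\ge\nu(\phi^2\ind D)$. By (c),
\begin{align}\label{eq:tail}
\limsup_n\mu_n(\chi^2)\le\nu(\chi^2)\to0\qquad\text{as }r,M\to\infty\;.
\end{align}
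The measure $Q_n^\chi$ is supported in $E\setminus D$, and $Q_n^\chi(\phi^2)=k^{-1}\sum_B\Sigma_B(\chi)^2$. Hence (\ref{eq:compare}), (a) and (\ref{eq:block}) give
\[
\limsup_n\esp\sup_{f\in\cF}|\G_n^\circ(f\ind{E\setminus D})|\le\sqrt{2\pi}K\{(2L+1)\nu(\chi^2)+2\epsilon_L\}^{1/2}\;.
\]
Since $L$ is arbitrary, the left side tends to zero as $r,M\to\infty$.

\paragraph{Step 5: rounding.}
Fix $D$. Set $f^{m,D}=(f\ind D)\circ\pi_m$ and $\cH_m=\{f\ind D-f^{m,D}:f\in\cF\}$. These functions vanish outside $E_r$. By (a) and (W2),
\begin{align}\label{eq:crude}
w(Q;\cH_m)\le2KM|Q|^{1/2}\qquad\text{for all $Q$ and $m$}\;.
\end{align}
In the rest of this proof, $\Delta_m(r)$ and $\omega_m(r)$ refer to the class in (b).

Take $\chi=\ind{E_r}$ and $\hat\mu_n=k^{-1}\sum_B\sum_{j\in B}\ind{E_r}(z_j)\delta_{z_j}$. Separating the blocks with $N_B>4L+2$ and using (\ref{eq:ui}), we get
\[
Q_n^\chi\le(4L+2)\hat\mu_n+Q_n'\;,\qquad\esp|Q_n'|\le4\epsilon_{n,L}\;.
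\]
By scaling $\hat\mu_n$ down on each cube where it exceeds $\nu$, write $\hat\mu_n=Q_n^{(1)}+Q_n^{(2)}$ with
\[
Q_n^{(1)}(A)\le\nu(A)\quad(A\in\cA_m)\;,\qquad|Q_n^{(2)}|=\sum_{A\in\cA_m,\,A\subset E_r}(\hat\mu_n(A)-\nu(A))_+\;.
\]
We have $\esp\hat\mu_n(A)\le\mu_n(A)\to\nu(A)$, and $\var\hat\mu_n(A)=O(1/k)$ by (\ref{eq:block}). The sum has finitely many terms, so $\esp|Q_n^{(2)}|\to0$ for fixed $m$. Now (\ref{eq:compare}), (W1) and (\ref{eq:crude}) yield
\[
\limsup_n\esp\|\G_n^\circ\|_{\cH_m}\le\sqrt{2\pi}\left\{(4L+2)^{1/2}\Delta_m(r)+4KM\epsilon_L^{1/2}\right\}\;.
\]
By (b), and since $L$ is arbitrary, the left side tends to zero as $m\to\infty$.

\paragraph{Step 6: conclusion.}
For fixed $m$ and $D$, the process $f\mapsto\G_n(f^{m,D})$ is a continuous linear image of the finite vector $(\G_n(\ind A))_{A\in\cA_m,A\subset E_r}$. By Step 2 it converges in $\ell^\infty(\cF)$ to a tight Gaussian process. By Steps 4 and 5, for every $\eta>0$,
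\[
\lim_{r,M\to\infty}\limsup_{m\to\infty}\limsup_{n\to\infty}\pr\Big(\sup_{f\in\cF}|\G_n(f)-\G_n(f^{m,D})|>\eta\Big)=0\;.
\]
Therefore $\G_n$ is asymptotically tight \cite[Theorem 1.5.6]{VW}.

Next, $\nu((f\ind D-f^{m,D})^2)\le\omega_m(r)$, which tends to zero by Lemma \ref{lem:check}. Also, $f\ind D\to f$ in $L^2(\nu)$, uniformly in $f$, by (\ref{eq:tail}). So $\cF$ is uniformly approximated by bounded finite-dimensional sets, and is totally bounded. Applying (\ref{eq:sigma}) first as $m\to\infty$ and then as $r,M\to\infty$ shows that $\sigma(f^{m,D},g^{m,D})\to\sigma(f,g)$. This identifies the finite-dimensional limits of $\G_n$, and $\G_n\Rightarrow\G$ follows.

Finally, $\mu_n(A)\to\nu(A)$ for each cube, so
\[
\limsup_n\sup_{f\in\cF}|\mu_n(f\ind D)-\nu(f\ind D)|\le2\{\nu(E)\omega_m(r)\}^{1/2}\;.
\]
Letting $m\to\infty$ and using (\ref{eq:tail}) gives $\|\mu_n-\nu\|_\cF\to0$. \qed

\subsection{Proof of Theorem \ref{theo:main}}
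\paragraph{(ii) implies (iii), and (iii) implies (i).}
Let $q\ge0$ and $p<q<\alpha/2$. By (W1), (G) and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:type2}
w(Q;\cF)\le K\sum_i2^{ip}Q(S_i)^{1/2}\le K\Big(\sum_i4^{-i(q-p)}\Big)^{1/2}Q(\phi_q^2)^{1/2}\;.
\end{align}
This is assumption (a) of Theorem \ref{theo:suff}. If $\Gamma(E)<\infty$, then (a) holds with $q=0$ as well.

Assumption (b) follows from (R). Indeed, $E\cap\{\phi_q<2^{rq}\}=E_r$ for $q>0$, and $\ind{E_r}\circ\pi_m=\ind{E_r}$. For $q=0$ there is no truncation. Since $2q<\alpha$, Potter's bounds show that $\mu_u(\phi_q^{2+\delta})=O(1)$ for some $\delta>0$, and hence $\mu_u(\phi_q^2)\to\nu(\phi_q^2)<\infty$. Theorem \ref{theo:suff} now gives (iii). Statement (iii) implies (i), because i.i.d.\ sequences satisfy $\mathrm D(\phi_q)$.

\medskip
For necessity we need a lower bound that depends only on a small part of the law.

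\begin{lemma}\label{lem:lower}
Let $\cH$ be a finite class of functions vanishing outside $E$, and let $w=w(Q;\cH)>0$. There is $k_0$, depending only on $Q$ and on the values of the functions on its support, with the following property. Let $k\ge k_0$, and let $\xi_1,\dots,\xi_n$ be i.i.d.\ with a law $P$ such that $P\ge(k/n)Q$ and $P(E)\le1/2$. Then, for all real numbers $c_h$,
\[
\pr\Big(\max_{h\in\cH}\Big|k^{-1/2}\sum_{j=1}^nh(\xi_j)-c_h\Big|>w/6\Big)\ge1/48\;.
\]
\end{lemma}

\begin{proof}
Denote the vector inside the maximum by $H$. Let $(\xi_j')$ be an independent copy of $(\xi_j)$. On an extended space, choose indicators $I_j$ such that the triples $(\xi_j,\xi_j',I_j)$ are i.i.d., $I_j=1$ implies $\xi_j'\notin E$, and $\pr(I_j=1,\xi_j\in\cdot)=kQ/(2n)$. With independent random signs $e_j$, put
\[
H_0(h)=k^{-1/2}\sum_je_j\{h(\xi_j)-h(\xi_j')\}\;,\qquad H_1(h)=k^{-1/2}\sum_je_jI_jh(\xi_j)\;.
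\]
The vector $H_0$ is distributed as the difference of two copies of $H$. Reversing the signs for which $I_j=0$ shows that $H_1$ is the average of two vectors distributed as $H_0$. Thus
\[
\pr(\|H_1\|_\cH>t)\le2\pr(\|H_0\|_\cH>t)\le4\pr(\|H\|_\cH>t/2)\;.
\]

The law of $H_1$ does not depend on $P$. Its summands are $O(k^{-1/2})$ and its covariance is $Q(hh')/2$. So, as $k\to\infty$ and uniformly in $n$, it converges to $W/\sqrt2$, where $W$ is centered Gaussian with covariance $Q(hh')$.

The Gaussian Poincar\'e inequality and (W3) give $\esp\|W\|_\cH^2\le(1+\pi/2)w^2$. By the Paley--Zygmund inequality, $\pr(\|W\|_\cH>w/2)>1/11$. For $t=w/(2\sqrt2)$ and large $k$ we therefore have $\pr(\|H_1\|_\cH>t)\ge1/12$. Since $t/2>w/6$, the lemma follows.
\end{proof}

In both constructions below we specify a law and levels $u_{n_l}=v_l$ along a subsequence $n_l$, with $n_l\bar F(v_l)\sim k_{n_l}$. For the other $n$, take the quantile of $X$ of order $1-k_n/n$. By regular variation, the whole sequence of levels is then allowed in (i).

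\paragraph{(i) implies (G).}
Suppose that (G) fails. For each $l\ge1$ it then fails with $K=l$ and $p=(\alpha-1/l)/2$. So there are an index $i_l$, a probability measure $Q_l$ with finite support in $S_{i_l}$, and a finite class $\cF_l\subset\cF$ such that, with $R_l=2^{i_l}$,
\[
w(Q_l;\cF_l)^2\ge l^2R_l^{\alpha-1/l}\;.
\]
Set $\tilde Q_l=l^{-1}R_l^{1/l-\alpha}Q_l$, so that $w(\tilde Q_l;\cF_l)\ge\sqrt l$.

Put $\lambda_l=\prod_{j<l}R_j^{1/j}$. We choose increasing integers $n_l$ inductively, and define $v_l$ and $c_l$ by
\[
\lambda_lv_l^{-\alpha}=k_{n_l}/n_l\;,\qquad c_l=(k_{n_l}/n_l)\,l^{-1}R_l^{1/l-\alpha}\;.
\]
Since $k_n\to\infty$ and $k_n/n\to0$, we can ensure that $v_1\ge1$, $v_{l+1}>2R_lv_l$ and $c_{l+1}\le c_l/2$. We can also ensure that $k_{n_l}$ exceeds the constant $k_0$ of Lemma \ref{lem:lower} for $(\tilde Q_l,\cF_l)$.

Let $\epsilon(s)=1/l$ on $[v_l,R_lv_l]$ and $\epsilon(s)=0$ elsewhere. The function $\lambda(t)=\exp\int_1^t\epsilon(s)s^{-1}ds$ is slowly varying. With $g(t)=t^{-\alpha}\lambda(t)$ we have
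\[
g(v_l)=k_{n_l}/n_l\;,\qquad c_l=g(R_lv_l)/l\;.
\]
Define two measures by
\[
\Lambda_0(dz)=\lambda(\|z\|)\ind{\{\|z\|\ge1\}}\nu(dz)\;,\qquad\Lambda_1(A)=\sum_lc_lQ_l(A/v_l)\;.
\]
By Potter's bounds and dominated convergence, $\Lambda_0(tA)/g(t)\to\nu(A)$ for every Borel set $A$ bounded away from the origin.

Let $l(t)$ be the first $l$ with $2aR_lv_l>t$. Then $l(t)\to\infty$. The $l$th term of $\Lambda_1$ is supported in $\{\|z\|<2aR_lv_l\}$, so
\[
\Lambda_1(\|z\|>t)\le2c_{l(t)}\le\frac2{l(t)}\sup_{s\ge t/(2a)}g(s)=o(g(t))\;.
\]

Restrict $\Lambda_0+\Lambda_1$ to $\{\|z\|\ge t_0\}$, with $t_0$ so large that the total mass is at most one. Put the remaining mass at the origin. The resulting law belongs to $\RV$ and has $\bar F\sim g$. For large $l$, the law of $Z/v_l$ dominates $c_lQ_l=(k_{n_l}/n_l)\tilde Q_l$ and gives $E$ mass at most $1/2$. Lemma \ref{lem:lower} yields
\[
\pr(\|\G_{n_l}\|_{\cF_l}>\sqrt l/7)\ge1/48
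\]
for large $l$, whatever the centering. This contradicts (i), and proves the last assertion of the theorem.

\paragraph{(i) implies (R).}
We now know that (G) holds. By (\ref{eq:type2}), there is $q\in[0,\alpha/2)$ such that $f\le c\phi_q$ for all $f\in\cF$. Fix $r$.

\emph{A family of laws.} Let $m_l\to\infty$. Let $Q_l$ be supported in $E_r$, with $Q_l(A)=\nu(A)$ for all $A\in\cA_{m_l}$ contained in $E_r$. Fix $t_0$ with $\nu(\|z\|\ge t_0)\le1$. Choose $n_l$ growing so fast that $v_l=(n_l/k_{n_l})^{1/\alpha}$ satisfies $av_1>t_0$ and $v_{l+1}\ge l2^rv_l$. The annuli $v_lE_r$ are then disjoint. Define the law of $Z$ on them by
\[
\pr(Z\in v_lA)=v_l^{-\alpha}Q_l(A)\;,\qquad A\subset E_r\;.
\]
Let it agree with $\nu$ on the rest of $\{\|z\|\ge t_0\}$, and put the remaining mass at the origin.

Away from the origin, this law is obtained from $\nu$ by moving mass within the cubes $v_lA$, $A\in\cA_{m_l}$. A point $z\in v_lE_r$ moves by at most $2^{-m_l}\|z\|=o(\|z\|)$. Hence the law belongs to $\RV$, and $\bar F(t)\sim t^{-\alpha}$.

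The measure $v_l^\alpha\pr(Z/v_l\in\cdot)$ agrees with $\nu$ on $\{2^ra\le\|x\|<av_{l+1}/v_l\}$. By Potter's bounds, the integral of $\phi_q^2$ beyond this range tends to zero under both measures. Therefore, uniformly over Borel functions $|h|\le c\phi_q$,
\begin{align}\label{eq:local}
v_l^\alpha\esp[h^2(Z/v_l)]=Q_l(h^2)+\nu(h^2\ind{E\setminus E_r})+o(1)\;.
\end{align}

\emph{A single function.} Fix $f\in\cF$. For any of these laws, $\G_{n_l}(f)$ satisfies Lyapunov's condition and has bounded variance $\mu_{v_l}(f^2)+o(1)$. By (i), this variance must converge to $\nu(f^2)$. So (\ref{eq:local}) gives $Q_l(f^2)\to\nu(f^2\ind{E_r})$.

Apply this with $m_l=l$ and $Q_l=\sum_A\nu(A)\delta_{x_A}$. First choose $x_A\in A$ with $f^2(x_A)$ within $1/l$ of $\sup_Af^2$, and then within $1/l$ of $\inf_Af^2$. Subtract the two results. Since $f\ge0$, we have $(\osc_Af)^2\le\osc_A(f^2)$, and hence
\begin{align}\label{eq:riemann}
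\lim_{m\to\infty}\sum_{A\in\cA_m,\,A\subset E_r}\nu(A)(\osc_Af)^2=0\qquad\text{for each }f\in\cF\;.
\end{align}

\emph{The whole class.} Suppose that $\Delta_{m_l}(r)>\eta>0$ for some $m_l\to\infty$. Choose measures $Q_l$ as in the definition of $\Delta_{m_l}(r)$, and finite classes $\cF_l\subset\cF$, such that
\[
w(Q_l;\{f-f\circ\pi_{m_l}:f\in\cF_l\})>\eta\;.
\]
By (W1) we may add mass so that $Q_l(A)=\nu(A)$ on every cube in $E_r$. Construct $Z$ as above, taking $k_{n_l}$ larger than the corresponding constant $k_0$ of Lemma \ref{lem:lower}.

Let $\tau(z)=v_l\pi_{m_l}(z/v_l)$ for $z\in v_lE_r$, and let $\tau(z)=z$ outside the annuli. The law of $\tau(Z)$ results from the same construction with $Q_l\circ\pi_{m_l}^{-1}$ in place of $Q_l$. So (i) applies to both $(Z_j)$ and $(\tau(Z_j))$. Put
\[
h_{l,f}(x)=f(x)-f(\tau(v_lx)/v_l)\;,
\]
and consider
\[
\mathbb D_l(f)=k_{n_l}^{-1/2}\sum_{j=1}^{n_l}\{h_{l,f}(Z_j/v_l)-\esp[h_{l,f}(Z_j/v_l)]\}\;.
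\]
This process is the difference of two asymptotically tight processes, and so is asymptotically tight in $\ell^\infty(\cF)$.

The function $h_{l,f}$ equals $f-f\circ\pi_{m_l}$ on $E_r$, and vanishes elsewhere on $\{\|x\|<av_{l+1}/v_l\}$. It is bounded in absolute value by $c\phi_q$, because $\|\tau(z)\|\le\|z\|$. By (\ref{eq:local}) and (\ref{eq:riemann}), $\var\mathbb D_l(f)\to0$ for each $f$. Together with asymptotic tightness, this gives $\|\mathbb D_l\|_\cF\to0$ in probability.

On the other hand, the law of $Z/v_l$ dominates $(k_{n_l}/n_l)Q_l$. Lemma \ref{lem:lower}, applied to $\{h_{l,f}:f\in\cF_l\}$, gives $\pr(\|\mathbb D_l\|_{\cF_l}>\eta/6)\ge1/48$ for large $l$. This contradiction proves (R). \qed

\subsection{Proofs of Corollaries \ref{cor:sets} and \ref{cor:KT}}
\begin{proof}[Proof of Corollary \ref{cor:sets}]
Under any probability measure, a class of sets of VC dimension $v\ge1$ has $L^2$ covering numbers at most $(c/\epsilon)^{cv}$ \cite[Theorem 2.6.4]{VW}. By Dudley's bound its width is at most $c\sqrt v$. Under the uniform measure on a shattered set of $v$ points, its width is at least $v^{-1/2}\sum_{i\le v}\esp(g_i)_+=\sqrt{v/(2\pi)}$.

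Since $\psi\asymp2^{i\gamma}$ on $S_i$, (W1) and (W2) give $\Gamma(S_i)\asymp2^{i\gamma}\sqrt{\vc_i}$. So (G) is equivalent to the first condition.

Under that condition the VC dimension on $E_r$ is finite, and $J(r)<\infty$. On $E_r$ the function $\psi$ is uniformly continuous and bounded away from zero and infinity. Therefore $\omega_m(r)\to0$ if and only if $\sup_C\nu(E_r\cap\partial_mC)\to0$. Lemma \ref{lem:check} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:KT}]
Choose $a$ so that all the functions vanish outside $E$, and take $\phi^2=\ind E+\psi^2\ind{s_0C}$. Assumption (c) follows from (\ref{eq:second}) by homogeneity. For nested sets, the supremum defining $w$ is a maximum of partial sums of independent normal variables. So (a) follows from Doob's inequality.

For (b), take $M$ with $\nu(\phi=M)=0$ and put $h_s=\psi\ind{sC}\ind{\{\phi<M\}}$. These functions are bounded by $M$, are $\nu$-a.e.\ continuous, and decrease in $s$. They have $J(r)<\infty$, since the sets $sC$ form a VC class. For $s\le t\le s'$ we have $(\osc_Ah_t)^2\le M(\sup_Ah_s-\inf_Ah_{s'})$. By dominated convergence,
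\[
\limsup_m\sup_{s\le t\le s'}\sum_{A\in\cA_m,\,A\subset E_r}\nu(A)(\osc_Ah_t)^2\le M\{s^{\gamma-\alpha}-(s')^{\gamma-\alpha}\}\nu(\psi\ind C)\;.
\]
For large $s$, $h_s$ vanishes on $E_r$. A fine finite partition of the remaining range of $s$ gives $\omega_m(r)\to0$, and Lemma \ref{lem:check} applies. The same argument covers the functions $\ind{\{x_1>s\}}$.

For Theorem \ref{theo:random}, repeat the argument with $s_0/2$ in place of $s_0$. The dilated functions are members of this larger class multiplied by bounded constants, which preserves (a) and (b).
\end{proof}

\subsection{Proof of Theorem \ref{theo:random}}
Let $\hat s=\hat u_n/u_n$ and $N=\sum_j\ind{\{X_j>\hat u_n\}}$. We work on the event $\hat s\in[1/2,2]$, whose probability tends to one. By definition,
\[
\sum_{j=1}^nf(Z_j/\hat u_n)=n\bar F(\hat u_n)\mu_{\hat u_n}(f)+\sqrt k\,\G_n(f_{\hat s})\;.
\]
For $f=f^*$ this reads $N=n\bar F(\hat u_n)+\sqrt k\,\G_n(f^*_{\hat s})$. By regular variation, $\bar F(\hat u_n)/\bar F(u_n)\to1$ and so $N/k\to1$ in probability. Combining the two identities gives
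\[
\sqrt k\{\hat T_n(f)-\mu_{\hat u_n}(f)\}=\frac kN\left\{\G_n(f_{\hat s})-\mu_{\hat u_n}(f)\G_n(f^*_{\hat s})\right\}\;.
\]
We have $\mu_{\hat u_n}(f)=\mu_{u_n}(f_{\hat s})\bar F(u_n)/\bar F(\hat u_n)$ and $\nu(f_s)=s^{-\alpha}\nu(f)$. So Theorem \ref{theo:suff} gives $\|\mu_{\hat u_n}-\nu\|_\cF\to0$ in probability.

Dilations act on $L^2(\nu)$ as a strongly continuous group with locally bounded norms, and $\cF$ is totally bounded there. Hence $\sup_f\nu((f_s-f)^2)\to0$ as $s\to1$. By (\ref{eq:sigma}), also $\sup_f\sigma(f_s-f,f_s-f)\to0$. Convergence to a tight Gaussian process implies asymptotic equicontinuity for its intrinsic semimetric \cite[Example 1.5.10]{VW}. Thus $\sup_f|\G_n(f_{\hat s})-\G_n(f)|\to0$ in probability, and the stated convergence follows.

Finally, $k^{-1}\sum_j\ind{\{X_j>su_n\}}\to s^{-\alpha}$ in probability for each $s\in[1/2,2]$. This implies $X_{n:n-k'}/u_n\to1$ in probability. \qed

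\subsection{Proof of Theorem \ref{theo:qs}}
\paragraph{The empirical estimator.}
For large $b$, infinitely many points of $O\cap\{x_1\cdots x_d=b\}$ lie in a single shell $S_i$. For such a point $x$, consider the open half-space $\{x':\sum_lx_l'/x_l>d\}$. It excludes $x$. By the inequality between arithmetic and geometric means, it contains every other point of the surface. Finite intersections of these half-spaces with $O$ belong to $\cU_c$, so every finite set of such points is shattered. Thus $\vc_i=\infty$ and $\Gamma(S_i)=\infty$. This proves the first statement.

\paragraph{The quasi-spectral estimator in low dimensions.}
The functions $\rho_U(x/x_1)^\alpha$ take values in $[0,1]$ and are uniformly equicontinuous on $E_r\cap\{x_1\ge1/2\}$. The cubes on which $\ind{\{x_1>s\}}$ is not constant lie in $\{|x_1-s|\le2^{-m}\}$. The $\nu$-measure of this set tends to zero uniformly in $s\in[1/2,2]$. So $\omega_m(r)\to0$ for every $\nu$.

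By Lemma \ref{lem:check}, it remains to show that $J(r)$ is finite and grows at most polynomially in $r$. The factor $\ind{\{x_1>s\}}$ adds only $c\log(2/\epsilon)$ to the entropy. We therefore consider the functions $\rho_U(1,\theta)^\alpha$ for $\theta\in[0,2^r]^{d-1}$.

If $d=2$, these functions are monotone. Their $L^2$ entropy is at most $c/\epsilon$ under every probability measure \cite[Theorem 2.7.5]{VW}. Hence $J(r)$ is bounded.

Now let $U\in\cU_c$. Where some $\theta_l\le y\epsilon^{1/\alpha}$, the function is at most $\epsilon$. The rest of its domain is covered by at most $c(r+\log(2/\epsilon))^{d-1}$ boxes $\prod_l[2^{i_l},2^{i_l+1}]$. Rescale one such box to $[1,2]^{d-1}$. On it, $\rho_U(1,\cdot)=c_U\tilde\rho$, where $c_U\in[0,1]$ is the value at the lower corner and $\tilde\rho$ is concave. By monotonicity and homogeneity, $\tilde\rho$ takes values in $[1,2]$ and is $2$-Lipschitz in each coordinate.

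Bronshtein's theorem \cite[Corollary 2.7.10]{VW} bounds the entropy of such functions in the supremum norm by $c\epsilon^{-(d-1)/2}$. The same bound holds for $c_U^\alpha\tilde\rho^\alpha$. The total entropy is thus at most
\[
c\,(r+\log(2/\epsilon))^{d-1}\epsilon^{-(d-1)/2}\;.
\]
For $d\le4$ its square root is integrable at zero, and $J(r)\le cr^{(d-1)/2}$.

\paragraph{The quasi-spectral estimator in higher dimensions.}
We adapt the classical construction with small bumps (see \cite{D}). Take $\nu$ for which $(\Theta_2,\dots,\Theta_d)$ is uniform on $I=[1,2]^{d-1}$. Set $\kappa=1$ for $\cU$ and $\kappa=2$ for $\cU_c$. The dimensions in question are those with $d-1\ge2\kappa$.

Let $\varphi_0(\theta)=(\theta_2\cdots\theta_d)^{1/d}$. On $I$, its partial derivatives and $\varphi_0-\theta\cdot\nabla\varphi_0=\varphi_0/d$ are bounded away from zero, and its Hessian is uniformly negative definite. Fix a nonzero smooth function $\zeta\ge0$ with compact support in $(0,1)^{d-1}$. For $1/\delta$ an integer, split $I$ into $\delta^{-(d-1)}$ cubes of side $\delta$, with lower corners $\theta^{(i)}$. For a vector $e$ of zeros and ones, set
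\[
\varphi_e(\theta)=\varphi_0(\theta)+\delta^\kappa\sum_ie_i\,\zeta\big((\theta-\theta^{(i)})/\delta\big)\;.
\]
If the $C^2$ norm of $\zeta$ is small enough, then for all $\delta$ and $e$ the function $x_1\varphi_e(x_2/x_1,\dots,x_d/x_1)$ is nondecreasing on the open orthant. For $\kappa=2$ it is also concave. Therefore
\[
\rho_e(x)=\min\{\eta x_1\varphi_e(x_2/x_1,\dots,x_d/x_1),\ \rho_O(x)\}\;,
\]
extended by zero to the boundary, equals $\rho_U$ for a set $U$ in the relevant family. Fix $\eta>0$ so small that $\rho_e(1,\theta)=\eta\varphi_e(\theta)$ on $I$ for all $\delta$ and $e$.

Let $f^{(e)}$ be the corresponding function $f_{U,1}$. Then $f^{(e)}-f^{(0)}=\sum_ie_ih_i$, where the $h_i$ have disjoint supports and $\nu(h_i^2)\asymp\delta^{2\kappa+d-1}$. In particular,
\[
\max_e\nu((f^{(e)}-f^{(0)})^2)\le c\delta^{2\kappa}\to0\;.
\]
For a centered Gaussian process $\G$ with covariance $\nu(fg)$, the variable $\max_e\{\G(f^{(e)})-\G(f^{(0)})\}$ is distributed as $\sum_i\nu(h_i^2)^{1/2}(g_i)_+$. By the law of large numbers, it is at least $c\delta^{\kappa-(d-1)/2}\ge c$ with probability tending to one as $\delta\to0$.

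Thus $\G$ has no version with uniformly continuous paths for its intrinsic semimetric, and hence no tight version. Statement (i) of Theorem \ref{theo:main} fails, so (G) and (R) cannot both hold. \qed

\section{Additional comments and future research}\label{sec:comments}
\begin{enumerate}
\item Necessity in Theorem \ref{theo:main} concerns validity for all laws in $\RV$. This is the relevant requirement when regular variation is the only assumption. For an individual law, for example one whose rescaled densities converge, larger classes may be usable.
\item We characterize the class $\cF$, and do not claim that the dependence assumptions $\mathrm D(\phi)$ are optimal. The framework of \cite{DR} also covers nonadditive cluster functionals. Inequality (\ref{eq:compare}) uses additivity, and a characterization in that setting would need another argument.
\item Since $\G_n$ is centered at its mean, no second order condition appears. Confidence bands for $\nu(f)$ itself require control of the bias, uniformly over $\cF$, and a rule for choosing $k$. We do not address these problems here.
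\end{enumerate}

\end{document}
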